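# What a Self-Tuning Cache Can Guarantee Without a Traffic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu et al. set out to design self-tuning caches that reach any feasible pair of hit rate and average cache size under non-stationary traffic. We determine how far this is possible for caches that do not prefetch and that hold an object for a bounded time after each request. Suppose the trace is arbitrary and of unknown length, has a bounded peak request rate, and some policy in a given finite family reaches hit rate $h$ with size $s$ on it. We find in closed form the least size with which an online algorithm can guarantee each lower hit rate. At size $s$, the best guarantee is exactly $h-\frac12\sqrt{h(1-h)}$ for $h\ge\frac12$, and $h^2$ otherwise. The lower bound already holds for a family of two filtering TTL caches. If the traffic volume is announced, the size factor needed to come within $\varepsilon$ of $h$ drops from order $1/\varepsilon$ to $\ln(1/\varepsilon)+O(1)$. Finally, we solve the minimum-size problem that Basu et al. left aside, for all traffic whose reuse pattern is stationary and ergodic. Given only a strictly feasible hit rate, one algorithm asymptotically attains it with the smallest average size of any causal policy.

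## I. Introduction

A content delivery network (CDN) would like to promise each content provider a hit rate and to charge for the cache space that the promise requires. It does not know the provider's future requests. The cache must therefore tune itself, and the promise must survive changes in the traffic.

Basu, Sundarrajan, Ghaderi, Shakkottai and Sitaraman [1] posed this problem and proposed two adaptive time-to-live (TTL) algorithms. Their d-TTL converges to a feasible hit rate. Their two-level f-TTL also meets a feasible size target when the recurring requests are Poisson. The analysis assumes a fixed Markov renewal process mixed with rare objects, and feasibility refers to fixed TTL values. Two questions remain. Which targets can be guaranteed when the traffic itself changes? And can a cache find the *smallest* size for a given hit rate, a non-convex problem that [1] explicitly sets aside?

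**Why learning is not enough.** Suppose that today's hits are expensive, because objects are reused only after long gaps. If tomorrow brings only one-hit wonders, the cache needs today's hits. If tomorrow brings cheaper hits, it needs to save its storage budget. The same target can be feasible in both futures, and perfect knowledge of today's traffic does not separate them. This kind of obstruction is known in online learning [9]. We compute its exact cost for a cache.

### A. Main Contributions

Throughout, size means average size, there is no prefetching, and holding times are capped, as in [1].

1) **The exact trade-off on arbitrary traces.** Let $(h,s)$ be feasible in hindsight for a finite family of policies, on a trace of unknown length and bounded peak rate. In the worst case, the least size with which hit rate $h-\varepsilon$ can be guaranteed is $\beta s$, where

$$
\beta=\begin{cases}1-\dfrac{\varepsilon}{h}+\dfrac{1-h}{4\varepsilon}, & 0<\varepsilon\le h/2,\\[2mm] \dfrac{h-\varepsilon}{h^2}, & h/2\le\varepsilon<h\end{cases}\tag{1}
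$$

(Theorem 1). Setting $\beta=1$ gives the following values.

| Hit rate feasible in hindsight | 50% | 60% | 80% | 90% | 99% |
|---|---|---|---|---|---|
| Best online guarantee at the same size | 25% | 35.5% | 60% | 75% | 94.0% |

On piecewise stationary traffic, the same guarantee holds against every causal policy, including one that knows all the traffic laws and change points (Corollary 1).

2) **The value of a volume commitment.** If the total traffic volume is announced, the optimal factor is $\ln(\min\{h,1-h\}/\varepsilon)$ up to an additive $\ln 9$, for $\varepsilon\le\min\{h,1-h\}$. In addition, size $\beta s$ always secures a fraction $1-e^{-\beta}$ of the feasible hit rate, and this is tight as $h\to0$ (Theorem 2).

3) **The smallest cache for a hit rate.** Our third algorithm receives no size target. On any trace where the hit rate can be sustained with some margin, it asymptotically uses no more space than any finite-memory rule that sustains it (Theorem 3). On stationary ergodic traffic it is optimal among all causal policies (Theorem 4). The best f-TTL cache can be larger by an arbitrary factor, even under Poisson requests.

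### B. Notations

We write $u^+=\max\{u,0\}$, use $\mathbf 1\{\cdot\}$ for an indicator, and abbreviate "almost surely" as a.s. Constants in $O(\cdot)$ may depend on the targets, on $\varepsilon$ and on the TTL cap. They never depend on the number of objects.

## II. System Model and Definitions

We treat one content type. If each type has its own targets, as in [1], one runs a copy of the algorithm per type.

### A. Content Request Model

A *trace* is a sequence of requests $l=1,2,\dots$ at times $0=A(0)<A(1)<\cdots$, chosen independently of the algorithm's random bits. The requested object has a fixed size $w(l)\in(0,1]$. Let $X(l)$ be the time until the next request for that object, with $X(l)=\infty$ if there is none.

Fix a TTL cap $L$. A *policy* gives each request a holding time $T(l)\in[0,L]$. It evicts the object at time $A(l)+T(l)$ unless the object has been requested again by then. Policies are *causal*: whether $T(l)\le t$ is determined by the requests up to time $A(l)+t$ and by private randomness. For example, f-TTL with fixed timers $\theta^s\le\theta$ uses $T(l)=\theta$ if the object's previous request came at most $\theta$ earlier, and $T(l)=\theta^s$ otherwise.

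The *backlog* $D$ of a trace is the largest number of requests in a closed time interval of length $L$.

The *record* $Z(l)$ of a request has four entries:

- the inter-arrival time $A(l)-A(l-1)$;
- the size $w(l)$;
- the distance, in requests, to the previous request for the same object ($\infty$ if there is none);
- an optional real-valued mark, such as a content class or a name from a fixed catalog.

**Definition 1.** Traffic is *stationary* if its records come from a stationary ergodic sequence $(Z(l))_{l\in\mathbb Z}$. Policies then observe the traffic through its records and may know its law.

Objects may be dependent and may be transient. Seen from a typical request, Definition 1 covers independent renewal streams, shot noise traffic [8], and the model of [1] with one-hit wonders as the rare objects.

### B. Hit Rate and Normalized Size

Let $v(l)=w(l)$ for byte hit rate and $v(l)=1$ for object hit rate. The *outcome* of request $l$ is

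$$
y(l)=\mathbf 1\{X(l)\le T(l)\},\qquad x(l)=\frac{w(l)}{v(l)}\min\{T(l),X(l)\}\in[0,L].
$$

Over the first $n$ requests, the volume, hits and storage are

$$
N=\sum_{l\le n}v(l),\qquad H=\sum_{l\le n}v(l)y(l),\qquad S=\sum_{l\le n}v(l)x(l).
$$

The *hit rate* is $H/N$ and the *normalized size* is $S/N$. The latter is the quantity of [1] for byte hit rate or unit sizes. For object hit rate it is storage per request. Each hit is credited to the preceding request for the same object, which differs from real-time accounting only for the requests of the last $L$ time units.

A subscript $\pi$ marks the quantities of policy $\pi$. A *mixture* is a probability distribution on finitely many policies, and its quantities are the corresponding averages.

### C. Design Objective

Let $\Pi$ be a finite family of deterministic policies. A target $(h,s)$, with $0<h<1$ and $s>0$, is *$\Pi$-feasible* on a finite trace if some mixture $\pi$ over $\Pi$ has $H_\pi\ge hN$ and $S_\pi\le sN$.

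**Definition 2.** Let $0<\varepsilon<h$. A factor $\beta$ is *attainable* if, for every $L$ and $\Pi$, some online algorithm satisfies

$$
\mathbb EH\ge(h-\varepsilon)N-o(n),\qquad \mathbb ES\le\beta sN+o(n)\tag{2}
$$

on all traces on which $(h,s)$ is $\Pi$-feasible. For each fixed $D$, the error terms must be uniform over traces with backlog at most $D$.

We write $\beta_{\rm open}(h,\varepsilon)$ for the infimum of the attainable factors when the algorithm knows nothing about the length of the trace. We write $\beta_{\rm vol}(h,\varepsilon)$ for the infimum when it is told $N$. By a change of time unit, neither depends on $s$.

## III. Adaptive TTL-Based Algorithms

### A. Common Structure

Our algorithms simulate reference policies on metadata. At each request they draw one policy and use its holding time, or evict the object at once. The object is available at every request, so changing policies between requests has no cost.

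Let $\bar y(l)$ and $\bar x(l)$ be the expected outcome of the draw. All updates use these expectations, so the draws are independent once the trace is fixed. A request is *resolved* when its outcomes under all simulated policies are known, which happens by age $L$.

**Ledgers.** Each resolved request produces a vector $\xi(l)\in[-G,G]^M$, specified separately for each algorithm. A *ledger* is a running sum $U$ of such vectors. A new request is assigned to a ledger that has no unresolved request, and a new ledger is opened only if there is none. Each ledger works in rounds of $1,2,4,\dots$ requests and resets $U=0$ before each round. In a round of length $m$, it supplies the probabilities

$$
q_i\propto e^{\eta U_i},\qquad \eta=G^{-1}\sqrt{2(\ln M)/m}.
$$

By *Hedge with gains $f_\pi(l)$* we mean the case in which policy $\pi$ is followed with probability $q_\pi$ and $\xi_\pi=f_\pi-\sum_{\pi'}q_{\pi'}f_{\pi'}$.

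### B. Open-Ended TTL (o-TTL) Algorithm

*1) Key insights.* Let $\varepsilon\le h/2$, and put

$$
\Lambda=s/\varepsilon,\qquad \kappa=1-2\varepsilon/h.
$$

Imagine that each reuse gap $g$ were known, and that we kept the object with probability $(1-g/\Lambda)^+$. Whenever a reference policy pays $g$ for a hit, we lose at most $g/\Lambda$ hits. Our expected storage $g(1-g/\Lambda)^+$ is at most $\Lambda/4$. It also lies below its tangent at $g=s/h$, which is $\kappa g+\Lambda(1-\kappa)^2/4$. The algorithm enforces these comparisons on average without knowing the gaps.

*2) Structure.* A ledger has two entries for each $\pi\in\Pi$, one for missing hits and one for excess storage.

> **Algorithm o-TTL.** On request $l$:
>
> 1. Read $q$ from the assigned ledger. Set $\Omega_i=\sum_\pi q_{\pi,i}$ for $i=1,2$.
> 2. Set $\rho=\Omega_1/\Omega_2$, $\ \gamma=\min\{\rho,1\}$ and $\delta=\min\{\kappa,1-\gamma\}$.
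> 3. Follow $\pi$ with probability $\gamma q_{\pi,1}/\Omega_1+\delta q_{\pi,2}/\Omega_2$. With the remaining probability, evict at once.
> 4. When $l$ is resolved, add to the ledger
> $$\xi_{\pi,1}=v\,(\Lambda y_\pi-x_\pi-\Lambda\bar y),\qquad \xi_{\pi,2}=v\left(\bar x-\kappa x_\pi-\tfrac{\Lambda}{4}(1-\kappa y_\pi)^2\right).$$

Here $M=2|\Pi|$ and $G=\Lambda+L$. For $\varepsilon>h/2$, run the algorithm for the value $h/2$. Obey each of its decisions independently with probability $2(h-\varepsilon)/h$, and evict at once otherwise.

### C. Volume-Aware TTL (v-TTL) Algorithm

When $N$ is known, storage can be priced by how much of the budget has been spent. Add the policy that caches nothing to $\Pi$. For a price cap $P$, define

$$
p(z)=\min\{\varepsilon e^z,P\},\qquad z_0=\ln(P/\varepsilon).
$$

Let $\hat z(l)$ be the sum of $v\bar x/(sN)$ over the requests that are resolved when $l$ arrives. Run Hedge with $G=1+L/s$ and gains

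$$
f_\pi(l)=v(l)\big(y_\pi(l)-p(\hat z(l))\,x_\pi(l)/s\big).
$$

*Version 1* takes $P=h$ and stops caching permanently once $\hat z(l)\ge z_0$. *Version 2* takes $P=1-h+\varepsilon$ and never stops.

### D. Minimum-Size TTL (m-TTL) Algorithm

*1) Finite-memory rules.* To quantize a record at level $k$, clip each entry to $[-k,k]$ and round it down to a multiple of $2^{-k}$.

A *rule of order $k$* inspects request $l$ at the ages $iL/2^k$, for $0\le i<2^k$. At each inspection, a fixed table decides whether to evict. The table sees the age and the quantized records of all requests from $l-k$ up to the present. The rule always evicts at age $L$ or on serving request $l+k$, whichever comes first. It does not cache requests $l\le k$.

There are finitely many rules of each order. List them by increasing order as $\pi_1,\pi_2,\dots$, so that $\pi_j$ has order at most $j$.

*2) Adaptation.* The requests are divided into *periods*. Period $j$ consists of $j$ *blocks* of $j^3$ requests each.

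> **Algorithm m-TTL.** At the start of period $j$, set $Q=0$. For each block $B$ of the period:
>
> 1. Set $\lambda=Q/j^{7/2}$.
> 2. Run a fresh copy of Hedge over $\pi_1,\dots,\pi_j$, with gains $v(\lambda y_\pi-x_\pi)$ and $G=\sqrt j+L$. Leave the last $j$ requests of $B$ uncached, so that all the others are resolved when $B$ ends.
> 3. Compute the deficit $\Delta_B=\sum_{l\in B}v(l)(h-\bar y(l))$ and set $Q\leftarrow(Q+\Delta_B)^+$.

As in d-TTL, misses push a control variable up and hits push it down. Here that variable is the value of a hit, and the holding times are learned from it.

## IV. Analysis of the Algorithms

### A. Main Results

**Theorem 1 (unknown length).** *For all $0<\varepsilon<h<1$, the factor $\beta_{\rm open}(h,\varepsilon)$ is given by (1).*

*Algorithm o-TTL satisfies (2) with this factor and with error terms $O\big(\sqrt{Dn\ln(2|\Pi|)}\big)$. No smaller factor is attainable, even with unit sizes and a family $\Pi$ of two fixed f-TTL policies.*

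The factor (1) decreases in $\varepsilon$. Solving $\beta=1$ shows that the best hit rate guaranteed at size $s$ is $h-\frac12\sqrt{h(1-h)}$ for $h\ge\frac12$, and $h^2$ for $h\le\frac12$.

For piecewise stationary traffic, the reference family can be dropped.

**Corollary 1.** *Fix finitely many stationary laws. Let the trace consist of independent stretches, one from each law, on disjoint sets of objects and with arbitrary deterministic numbers of requests. Suppose that some causal policy, which may know the laws and the lengths, has $\mathbb EH\ge h\,\mathbb EN$ and $\mathbb ES\le s\,\mathbb EN$.*

*Then an algorithm that knows only $(h,s,\varepsilon,L)$ satisfies (2) with the factor (1) and with $\mathbb EN$ in place of $N$. The error terms may depend on the laws. If $L\ge s/\varepsilon$, no smaller factor has this property.*

**Theorem 2 (known volume).** *Let $0<\varepsilon<h<1$ and $\hat h=\min\{h,1-h\}$. Then*

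$$
\ln\frac{\hat h}{9\varepsilon}\ \le\ \beta_{\rm vol}(h,\varepsilon)\ \le\ \min\left\{\ln\frac h\varepsilon,\ 1+\ln\Big(1+\frac{1-h}{\varepsilon}\Big)\right\}.
$$

*The two versions of v-TTL attain the two upper bounds, with error terms $O\big(\sqrt{Dn\ln(2|\Pi|)}\big)$. For every $b>0$, we have $\beta_{\rm vol}(h,he^{-b})\to b$ as $h\to0$.*

For example, guaranteeing 79.9% when 80% is feasible takes about 51 times the size if the volume is unknown. It takes less than 6.4 times the size if the volume is known.

Both lower bounds use reference policies that collect surplus hits at one time to cover a long shortage at another. The loss disappears when this is excluded.

**Definition 3.** A mixture $\pi$ *sustains* hit rate $h$ on an infinite trace if

$$
\lim_{W\to\infty}\limsup_{n\to\infty}\frac1n\sum_{l\le n}\Big(\frac1W\sum_{i=l}^{l+W-1}v(i)\big(h-y_\pi(i)\big)\Big)^{+}=0.
$$

Neither its hit rate nor its size needs to converge.

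**Theorem 3 (sustained targets).** *Fix an infinite trace on which some mixture of rules sustains a hit rate larger than $h$. Then, a.s., m-TTL satisfies*

$$
H\ge hN-o(n)\qquad\text{and}\qquad S\le S_\pi+o(n)
$$

*for every mixture of rules $\pi$ that sustains $h$. Moreover, if $N_j$ and $H_j$ are the totals in period $j$, then $\sum_j(hN_j-H_j)^+=o(n)$, where the sum is over the periods completed by request $n$.*

For stationary traffic, let $\mathcal T$ be the set of all causal holding times in $[0,L]$ for request $0$ that use no private randomness. They may depend on the entire past. Define

$$
V(\lambda)=\sup_{T\in\mathcal T}\frac{\mathbb E[v(\lambda y_T-x_T)]}{\mathbb Ev},\qquad 
s_{\min}(h)=\sup_{\lambda\ge0}\big(\lambda h-V(\lambda)\big),\qquad 
h_{\max}=\frac{\mathbb E[v\mathbf 1\{X\le L\}]}{\mathbb Ev}.
$$

**Theorem 4 (minimum size).** *Let the traffic be stationary and let $0<h<h_{\max}$.*

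1. *For every causal policy, a.s., $\liminf H/N\ge h$ implies $\liminf S/N\ge s_{\min}(h)$.*
2. *Algorithm m-TTL, given only $h$ and $L$, has $\liminf H/N\ge h$ and $S/N\to s_{\min}(h)$ a.s.*

In particular, m-TTL meets every pair $(h,s)$ with $h<h_{\max}$ that any causal policy meets on such traffic.

**Remark 1 (gain over f-TTL).** Take unit-size Poisson objects in three groups. Their traffic shares are $h-a^2$, $a^2$ and $1-h$, and their per-object rates are $a^{-2}$, $1$ and $a$, for a small $a>0$. For a Poisson object, expected storage equals expected hits divided by the rate. Caching the first two groups, with a small correction for the cap, gives $s_{\min}(h)\le3a^2$ for large $L$.

Now consider any f-TTL pair with hit rate $h$. If $\theta\le1$, the second group misses at least a fraction $1/e$ of its requests. The third group must make up for this, at a size of at least $a/e$. If $\theta>1$, the third group has hit probability at least $(1-e^{-a})^2\ge a^2/4$, which costs at least $(1-h)a/4$. In both cases the size is at least $(1-h)/(12a)$ times the minimum.

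### B. Proof Sketch of Main Results

The mixing rule of o-TTL makes the weighted sum of the ledger increments nonpositive for every possible outcome. No ledger entry can then grow linearly. For the converse, we present a stretch of expensive hits followed by a stretch of cheaper ones. Two possible continuations force the algorithm to buy a definite number of them. A third continuation makes the expensive purchases unnecessary. The resulting bound equals (1).

Theorem 2 uses many stretches of decreasing cost. Theorem 3 follows from a potential function for $Q$. For Theorem 4, we bound each request by an optimal stopping problem and show that rules approximate every holding time. Complete proofs are in Appendix A.

## V. Implementation

Suppose each request has one of $C$ contexts, and $\Pi$ consists of all tables that map contexts to one of $\Theta$ timers. If the context locates the object's previous gap among the timers, then $\Pi$ contains every f-TTL pair on that grid.

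For such a family, $\ln|\Pi|=C\ln\Theta$. Each ledger entry is a sum of one term per context, so the exponential weights factorize over contexts. A request touches only its own context. Hence o-TTL and v-TTL need $O(\Theta)$ arithmetic operations per request.

The full list of rules in m-TTL serves to prove optimality, and we claim no convergence rate for it. The three algorithms are separate, and we do not claim that one of them has all three guarantees. We have not evaluated them on production traces.

## VI. Related Work

**TTL-based caching.** The targets, the normalized size and f-TTL come from [1]. Optimal timers for known renewal traffic are derived in [2]. Online timer adaptation under stationary models is studied in [3], [4]. Hazard rate bounds [5], [6] describe optimal causal storage in terms of the true stochastic intensities, with prefetching allowed. Regret bounds for caches of fixed capacity appear in [7], [25]. In that setting no storage budget is carried across time, so the loss in Theorem 1 does not arise.

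**Learning with budgets.** Mannor, Tsitsiklis and Yu [9] showed that a benchmark that is feasible only in hindsight cannot be matched in general. For adversarial bandits with knapsacks, [10], [11] give competitive ratios up to constant factors, including when the optimal value is known. The ratios in [12], [13] depend on the per-round budget and, in [13], on the degree of stationarity. Braverman et al. [14] obtain optimal regret against experts that stay near a spending schedule. Srinivas [15] studies a related trade-off between coverage and interval length. To our knowledge, the frontier (1) and the limit in Theorem 2 are new. As $h\to1$, inflating the miss rate and the size by the same factor in (1) gives $3/2$, the constant found for fractional scheduling on two machines in [16].

**Techniques.** The ledgers combine exponential weights [17] with the reduction for delayed feedback in [18]. Controlling many inequalities through one weighted inequality goes back to Blackwell [19]; see also [20]. Exponential prices and sequences of improving offers are standard in online knapsack problems and one-way trading [21], [22]. Theorem 3 adapts the drift argument for windowed benchmarks [23], [24]. Theorem 4 follows the approach of Algoet [26] to universal decisions, which [27] extends to constraints. In our setting the decisions are overlapping stopping times and the catalog is unbounded.

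## VII. Conclusions

On arbitrary traces of unknown length, a self-tuning cache cannot guarantee every feasible pair of hit rate and size, and (1) gives the exact cost. Announcing the volume reduces the dependence on $1/\varepsilon$ from linear to logarithmic. On stationary traffic, and against rules that sustain the target with room to spare, there is no asymptotic cost. The exact value of $\beta_{\rm vol}$ for a fixed $h$ remains open.

## Appendix A. Proof of Main Results

### A.1 The Ledger Bound

**Lemma 1.** *Suppose that at most $D$ requests are unresolved at any time, and that $\sum_iq_i(l)\xi_i(l)\le0$ for every $l$. Then, for all $i$ and $n$,*

$$
\sum_{l\le n}\xi_i(l)\le5G\sqrt{Dn\ln M}.
$$

*Proof.* The case $M=1$ is immediate, so let $M\ge2$. By Hoeffding's lemma, each request multiplies its ledger's sum $\sum_ie^{\eta U_i}$ by at most $e^{\eta^2G^2/2}$. Throughout a round of length $m$ we therefore have

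$$
U_i\le\frac{\ln M}{\eta}+\frac{\eta mG^2}{2}=G\sqrt{2m\ln M}.
$$

A ledger with $n'$ requests has only started rounds of length at most $n'$. Summing the geometric series bounds its total by $5G\sqrt{n'\ln M}$. There are at most $D$ ledgers, and the Cauchy–Schwarz inequality completes the proof. ∎

For Hedge, the weighted inequality holds with equality.

### A.2 Proof of Theorem 1

**Upper bound.** Let $\varepsilon\le h/2$ and fix a request. Draw $\pi$ from $q_{\cdot,1}/\Omega_1$ and $\pi'$ from $q_{\cdot,2}/\Omega_2$. Call their outcomes $(y,x)$ and $(y',x')$. Then $\sum q\xi/(v\Omega_2)$ is the expectation of

$$
(\gamma-\rho)x+(\delta-\kappa)x'+\Lambda\Big[\rho\big((1-\gamma)y-\delta y'\big)-\tfrac14(1-\kappa y')^2\Big].
$$

The first two terms are nonpositive. If $\rho\ge1$, then $\gamma=1$ and $\delta=0$, so the bracket is nonpositive too. If $\rho<1$, then $\gamma=\rho$ and $\delta=\min\{\kappa,1-\rho\}$. Since $y\le1$ and $y'\in\{0,1\}$,

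$$
\rho\big((1-\gamma)y-\delta y'\big)\le\rho\,(1-\kappa y'-\rho)^+\le\tfrac14(1-\kappa y')^2.
$$

So Lemma 1 applies. Put $R=5(\Lambda+L)\sqrt{Dn\ln(2|\Pi|)}$. Using $(1-\kappa y)^2=1-(2\kappa-\kappa^2)y$ for $y\in\{0,1\}$, we obtain for every $\pi\in\Pi$

$$
\mathbb EH\ge H_\pi-S_\pi/\Lambda-R/\Lambda,\tag{3}
$$

$$
\mathbb ES\le\kappa S_\pi+\tfrac\Lambda4\big(N-(2\kappa-\kappa^2)H_\pi\big)+R.\tag{4}
$$

Both inequalities extend to mixtures by linearity. For a feasible mixture, (3) gives $\mathbb EH\ge(h-\varepsilon)N-R/\Lambda$, and (4) gives

$$
\frac{\mathbb ES-R}{sN}\le\kappa+\frac{1-h+h(1-\kappa)^2}{4\varepsilon}=1-\frac\varepsilon h+\frac{1-h}{4\varepsilon}.
$$

At $\varepsilon=h/2$, the hit rate is $h/2$ and the factor is $1/(2h)$. For larger $\varepsilon$, thinning multiplies both by $2(h-\varepsilon)/h$. This gives the second line of (1).

**Lower bound.** All objects have unit size. We build traces from two kinds of stretches.

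- A *run* $(g,m)$ consists of $m$ requests for one new object, each arriving $g$ after the preceding request of the trace.
- A *filler* consists of requests for distinct new objects, at unit spacing.

Let $F_\theta$ be f-TTL with timers $\theta$ and $\theta^s=0$. On a run with $g\le\theta$ and $m\ge2$, it earns $m-2$ hits and uses storage $(m-2)g+\theta$. On a filler, or on a run with $g>\theta$, it stores nothing. Any algorithm pays at least $g$ for each hit in a run with gap $g$.

Put $g_1=s/h$ and $\theta=s/\varepsilon>g_1$. Take $L\ge\theta$ and $\Pi=\{F_{g_1},F_\theta\}$, and suppose that an algorithm satisfies (2).

**Claim.** *Let a trace begin with one or two runs, each of at least two requests, with gaps in $[g_1,\theta]$. Let them contain $m'$ requests whose gaps add up to $C$. Then the algorithm's expected hits on these runs are at least $m'-\varepsilon C/s-o(m')$.*

*Proof.* Fix $\zeta\in(0,s)$ and let $n=\lceil(C+3\theta)/(s-\zeta)\rceil$, which is $O(m')$. Since $C\ge g_1m'$, we have $hn\ge m'$. Append a run $(\zeta,k)$ with $k=\lceil hn\rceil-m'+6$, and then a filler up to length $n$. This is possible for large $m'$ because $h<1$. The backlog is bounded independently of $m'$.

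On this trace, $F_\theta$ earns at least $hn$ hits and uses storage at most $C+\zeta n+3\theta\le sn$. The algorithm therefore earns at least $(h-\varepsilon)n-o(n)$ expected hits. At most $k$ of them come from the appended part, so at least $m'-\varepsilon n-o(m')$ come from the initial runs. That number does not depend on the continuation, because the algorithm is online and is not told $n$. Let $m'\to\infty$ and then $\zeta\to0$. ∎

Fix $g_0\in(g_1,\theta]$. Begin a trace with the runs $(g_0,m_0)$ and $(g_1,m_1)$, where $m_1=\lceil hm\rceil$ and $m_0=m-m_1$. Let $a_0$ and $a_1$ be the algorithm's expected hits on them, and put $b_i=m_i(1-\varepsilon g_i/s)$. The Claim gives

$$
a_0\ge b_0-o(m),\qquad a_0+a_1\ge b_0+b_1-o(m).
$$

End the trace with a run $(s/2,k)$, where $k=\lceil4/(h(1-h))\rceil$. The policy $F_{g_1}$ ignores the first run. It earns $m_1+k-4\ge h(m+k)$ hits, with storage at most $sm+2g_1+ks/2\le s(m+k)$. The target is thus feasible, and

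$$
\beta sm+o(m)\ \ge\ (g_0-g_1)a_0+g_1(a_0+a_1)\ \ge\ g_0b_0+g_1b_1-o(m).
$$

With $u=g_0/s$, this says

$$
\beta\ge(1-h)\,u(1-\varepsilon u)+1-\varepsilon/h\qquad\text{for all }u\in(1/h,1/\varepsilon].
$$

Take $u=1/(2\varepsilon)$ if $\varepsilon<h/2$, and let $u\downarrow1/h$ otherwise. The result is (1). ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $\tau$ be the last request handled before caching stops, with $\tau=n$ if it never stops. Define

$$
z(l)=\sum_{i\le l}\frac{v(i)\bar x(i)}{sN},\qquad z=z(\tau)=\frac{\mathbb ES}{sN},\qquad\omega=\frac{DL}{sN}.
$$

For $l\le\tau$ we have $z(l)-\omega\le\hat z(l)\le z$. Since $p$ is nondecreasing and takes values in $[0,1]$,

$$
\sum_{l\le\tau}p(\hat z(l))\big(z(l)-z(l-1)\big)\ge\int_0^zp(u-\omega)\,du\ge\int_0^zp-\omega.
$$

Apply Lemma 1 to the first $\tau$ requests, and let $H_\pi(\tau)$ and $S_\pi(\tau)$ be totals over them. Every mixture $\pi$ satisfies

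$$
\frac{\mathbb EH}{N}\ge\int_0^zp+\frac{H_\pi(\tau)-p(z)S_\pi(\tau)/s}{N}-\mathrm{err}.\tag{5}
$$

Here $N\cdot\mathrm{err}=DL/s+5G\sqrt{Dn\ln(|\Pi|+1)}$, which has the stated order because $D\le n$.

Direct integration gives $\int_0^zp-p(z)=-\varepsilon+P(z-z_0)^+$. If $\tau=n$, a feasible mixture in (5) therefore yields

$$
\mathbb EH/N\ge h-\varepsilon+P(z-z_0)^+-\mathrm{err}.\tag{6}
$$

In Version 1, $z\le z_0+\omega$ and $z_0=\ln(h/\varepsilon)$. If $\tau=n$, the hit guarantee follows from (6). If $\tau<n$, then $z\ge z_0$ and $\int_0^zp\ge h-\varepsilon$. The guarantee then follows from (5) with the policy that caches nothing.

In Version 2, (6) always applies and gives the hit guarantee. Since $\mathbb EH\le N$ and $P=1-h+\varepsilon$, it also gives $z\le z_0+1+\mathrm{err}/P$.

**Lower bound.** Let $\varepsilon=r_0<r_1<\dots<r_k\le h$ satisfy $r_1+\dots+r_k<1-h$. We show that

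$$
\beta_{\rm vol}\ge\sum_{i=1}^k\Big(1-\frac{r_{i-1}}{r_i}\Big).\tag{7}
$$

Put $\theta_i=s/r_i$ and $\Pi=\{F_{\theta_1},\dots,F_{\theta_k}\}$. Choose $\zeta\in(0,s)$ so small that $g_i=(s-\zeta)/r_i$ exceeds $\theta_{i+1}$ for all $i<k$. Let $m_i=\lfloor r_in\rfloor$.

Trace $i$ consists of the runs $(g_1,m_1),\dots,(g_i,m_i)$, then the run $(\zeta,\lceil hn\rceil-m_i+4)$, then a filler up to length $n$. For large $n$ the runs fit. The policy $F_{\theta_i}$ ignores the first $i-1$ runs and earns $\lceil hn\rceil$ hits. Its storage is at most $(s-\zeta)n+\zeta(hn+5)+2\theta_i$, which is at most $sn$ for large $n$. So the target is feasible on all $k$ traces.

These traces have the same volume. Hence the algorithm's expected number of hits $a_j$ on the run $(g_j,m_j)$ is the same in all traces that contain that run. The hit guarantee on trace $i$ forces

$$
a_1+\dots+a_i\ge(r_i-r_0)n-o(n).
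$$

Since the $g_i$ decrease, summation by parts on trace $k$ gives

$$
\beta sn+o(n)\ge\sum_ig_ia_i\ge n\sum_ig_i(r_i-r_{i-1})-o(n).
$$

Letting $n\to\infty$ and then $\zeta\to0$ proves (7).

Now let $t_j=\hat h/(j(j+1))$, and let $k\ge0$ be the least integer with $(k+2)(k+3)>\hat h/\varepsilon$. If $k=0$, the claimed lower bound is negative. Otherwise $t_{k+1}\ge\varepsilon$, and we may take $r_i=t_{k+1-i}$ for $1\le i\le k$. Then (7) is at least

$$
\sum_{j=1}^k\frac{2}{j+2}\ge2\ln\frac{k+3}{3}\ge\ln\frac{\hat h}{9\varepsilon}.
$$

Finally, let $\varepsilon=he^{-b}$ and $r_i=\varepsilon e^{bi/k}$. This choice is allowed when $kh<1-h$, and it gives $\beta_{\rm vol}\ge k(1-e^{-b/k})$. Let $h\to0$ and then $k\to\infty$. The limit $b$ matches the upper bound. ∎

### A.4 Proof of Theorem 3

Let $\pi$ sustain $h$, and let $\pi^+$ sustain $h+\sigma$, where $0<\sigma\le1-h$. A subscript $B$ denotes totals over block $B$, and $\Delta_{\pi,B}=hN_B-H_{\pi,B}$. Put

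$$
\phi_B=(\Delta_{\pi,B})^++(\Delta_{\pi^+,B}+\sigma N_B)^+.
$$

Replacing a sequence bounded by $1$ with its $W$-term moving average changes its sum over a block by at most $W$. The first $n$ requests contain $o(n)$ blocks. Definition 3 therefore gives $\sum_B\phi_B=o(n)$ over these blocks.

Consider a period $j$ so late that $\pi$ and $\pi^+$ are mixtures of $\pi_1,\dots,\pi_j$. We have $Q\le j^4$, so $\lambda\le\sqrt j$. At most $j+1$ requests are unresolved at a time. By Lemma 1, every mixture $\mu$ of these rules satisfies

$$
\mathbb ES_B+\lambda\Delta_B\le S_{\mu,B}+\lambda\Delta_{\mu,B}+R_j,\tag{8}
$$

where $R_j=(\sqrt j+L)\big(5\sqrt{(j+1)j^3\ln j}+j\big)=o(j^3)$. The last term in $R_j$ accounts for the $j$ uncached requests.

Fix $P\ge L/\sigma$. We claim that

$$
\mathbb ES_B+\min\{\lambda,P\}\,\Delta_B\le S_{\pi,B}+P\phi_B+R_j.\tag{9}
$$

For $\lambda\le P$, use (8) with $\mu=\pi$. For $\lambda>P$, use (8) with $\mu=\pi^+$, multiply it by $P/\lambda$, and add $(1-P/\lambda)\mathbb ES_B$ to both sides. Every storage total on $B$ is at most $LN_B$, so

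$$
\mathbb ES_B+P\Delta_B\le LN_B+P(\phi_B-\sigma N_B)+R_j\le P\phi_B+R_j.
$$

This proves (9).

Let $K=j^{7/2}$ and $\Psi(Q)=\int_0^{Q^+}\min\{u/K,P\}\,du$. The derivative of $\Psi$ is $1/K$-Lipschitz, and $|\Delta_B|\le j^3$. So one block increases $\Psi(Q)$ by at most $\min\{\lambda,P\}\Delta_B+j^{5/2}/2$. Also $\Psi(Q)\ge PQ-P^2K/2$, and the final value of $Q$ in the period is at least $(\sum_B\Delta_B)^+$. Summing (9) over the period gives

$$
\mathbb ES_j+P\,(hN_j-\mathbb EH_j)^+\le S_{\pi,j}+P\sum_B\phi_B+o(j^4).
$$

Now sum over the periods. The incomplete period has $O(n^{4/5})$ requests, so

$$
\mathbb ES+P\sum_j(hN_j-\mathbb EH_j)^+\le S_\pi+o(n).
$$

This is the size bound for the expected totals. Since $S_\pi\le Ln$ and $P$ may be arbitrarily large, it also shows that $\sum_j(hN_j-\mathbb EH_j)^+=o(n)$.

The draws are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s., $H_j$ and $S_j$ are within $j^3$ of their means for all large $j$. The bounds therefore hold for the realized totals. ∎

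### A.5 Proof of Theorem 4

We evaluate rules on the two-sided sequence of records. Starting the trace at request $1$ changes a rule's outcomes on only finitely many requests. Since the inter-arrival times are positive and stationary, $\mathbb P(A(k)\le L)\to0$ as $k\to\infty$.

**Lemma 2.** *For every $T\in\mathcal T$ and $\zeta>0$, some rule $\pi$ has $\mathbb E[vy_\pi]\ge\mathbb E[vy_T]-\zeta$ and $\mathbb E[vx_\pi]\le\mathbb E[vx_T]+\zeta$.*

*Proof.* Round $T$ up to a multiple $T'$ of $L/2^m$, where $L/2^m<\zeta/2$. This loses no hits and adds at most $\zeta/2$ storage. For each grid point $t$, we have $\{T'\le t\}=\{T\le t\}$.

Let $J_t$ be the number of arrivals in $(0,t]$. Let $\mathcal G_{t,k}$ be the finite $\sigma$-field generated by the list of level-$k$ quantized records of requests $-k,\dots,\min\{k,J_t\}$. These $\sigma$-fields increase with $k$ and generate the history up to time $t$. So there are events $E_{t,k}\in\mathcal G_{t,k}$ whose symmetric difference with $\{T\le t\}$ has probability tending to zero.

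For $k\ge m$, take the order-$k$ rule that evicts at the first of the $2^m$ grid points $t<L$ at which $E_{t,k}$ occurs. It agrees with $T'$ unless $J_L\ge k$ or one of these $2^m$ symmetric differences occurs. That probability tends to zero, and outcomes are bounded. ∎

**Part 1.** Fix $\lambda\ge0$ and let $\mathcal F_l=\sigma(Z(i):i\le l)$. Define

$$
\Gamma_0=\operatorname*{ess\,sup}_{T\in\mathcal T}\ \mathbb E\big[v(\lambda y_T-x_T)\mid\mathcal F_0\big],
$$

and let $\Gamma_l$ be its shift by $l$. Choosing between two members of $\mathcal T$ according to an $\mathcal F_0$-event gives another member. The conditional expectations are thus closed under pairwise maxima, and $\mathbb E\Gamma_0=V(\lambda)\,\mathbb Ev$.

Take a causal policy and condition on its private randomness. Its gains $f_l=v(l)(\lambda y(l)-x(l))$ satisfy $|f_l|\le b:=\lambda+L$ and $\mathbb E[f_l\mid\mathcal F_l]\le\Gamma_l$. Fix $k$ and let $I_l=\mathbf 1\{A(l+k)-A(l)>L\}$. Then $f_lI_l$ is $\mathcal F_{l+k}$-measurable, and

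$$
f_l\le\big(f_lI_l-\mathbb E[f_lI_l\mid\mathcal F_l]\big)+\Gamma_l+b(1-I_l)+b\,\mathbb E[1-I_l\mid\mathcal F_l].
$$

On each residue class modulo $k$, the first term is a bounded martingale difference sequence, so its average tends to zero a.s. The ergodic theorem applies to the other three terms. Hence, a.s.,

$$
\limsup_n\frac1n\sum_{l\le n}f_l\le V(\lambda)\,\mathbb Ev+2b\,\mathbb P(A(k)\le L).
$$

Let $k\to\infty$ and use $N/n\to\mathbb Ev$. We obtain $\limsup(\lambda H-S)/N\le V(\lambda)$ a.s., simultaneously for all rational $\lambda\ge0$. If $\liminf H/N\ge h$, then $\liminf S/N\ge\lambda h-V(\lambda)$ for all such $\lambda$. Since $V$ is $1$-Lipschitz, Part 1 follows.

**Part 2.** Let $\mathcal C$ be the convex set of pairs $(\mathbb E[vy_\pi],\mathbb E[vx_\pi])/\mathbb Ev$ over mixtures of rules. Rules belong to $\mathcal T$, so Lemma 2 gives

$$
\sup_{(y,x)\in\mathcal C}(\lambda y-x)=V(\lambda)\qquad\text{for all }\lambda\ge0.
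$$

Lemma 2 with $T=L$ gives a rule whose mean hit rate exceeds $h$. Slater's condition therefore holds, and Lagrange duality yields

$$
\inf\{x:(y,x)\in\mathcal C,\ y\ge h\}=s_{\min}(h).
$$

A mixture with mean hit rate at least $h'$ sustains $h'$ a.s. Indeed, by the pointwise ergodic theorem, the inner limit in Definition 3 is the expected positive part of a $W$-term average. By the mean ergodic theorem, this tends to $(\mathbb E[v(h'-y_\pi)])^+=0$.

So Theorem 3 applies a.s. Use it with a sequence of mixtures that approaches the infimum. This gives $\liminf H/N\ge h$ and $\limsup S/N\le s_{\min}(h)$. Part 1 supplies the matching lower bound. ∎

### A.6 Proof of Corollary 1

By thinning, it suffices to treat $\varepsilon\le h/2$. Use the block schedule of m-TTL. In each block of period $j$, run a fresh copy of o-TTL over $\pi_1,\dots,\pi_j$. Then (3) and (4) hold on each block, and on each prefix of a block, with errors that add up to $o(n)$.

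Fix $\zeta>0$. For each law, Lemma 2 provides two rules. One maximizes $\mathbb E[v(\Lambda y-x)]$ over $\mathcal T$ to within $\zeta$. The other does the same for $\mathbb E[v(\frac\Lambda4(2\kappa-\kappa^2)y-\kappa x)]$. On the corresponding stretch, use the first rule in (3) and the second in (4). Only $o(n)$ requests lie in blocks that cross a change point or precede the entry of these rules into the list. A rule's outcomes differ from their stationary versions on only a bounded number of requests per stretch.

Now consider the feasible causal policy and a request that is followed by $k$ more requests in its stretch. Condition on the earlier stretches and on the policy's randomness. Replace the holding time by $L$ if it extends past the last request of the stretch. The result is a shifted member of $\mathcal T$. Its outcome under the stationary law equals the actual outcome, except with probability at most $\mathbb P(A(k)\le L)$. These probabilities add up to $o(n)$.

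It follows that (3) and (4) hold in expectation with the feasible policy as $\pi$, with errors $O(\zeta n)+o(n)$. Since $\zeta$ is arbitrary, the computation after (4) proves the guarantee.

For the converse, runs and fillers are stretches of deterministic stationary laws. For fixed $\zeta$ and $g_0$, the lower bound in A.2 uses finitely many such laws and at most four stretches per trace. It applies without change when $L\ge s/\varepsilon$. ∎

## References

[1] S. Basu, A. Sundarrajan, J. Ghaderi, S. Shakkottai, and R. Sitaraman, "Adaptive TTL-based caching for content delivery," *IEEE/ACM Trans. Netw.*, 2018. arXiv:1704.04448.

[2] A. Ferragut, I. Rodríguez, and F. Paganini, "Optimizing TTL caches under heavy-tailed demands," *ACM SIGMETRICS*, 2016.

[3] M. Dehghan, L. Massoulié, D. Towsley, D. Menasché, and Y. C. Tay, "A utility optimization approach to network cache design," *IEEE INFOCOM*, 2016.

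[4] D. Carra, G. Neglia, and P. Michiardi, "Elastic provisioning of cloud caches: A cost-aware TTL approach," arXiv:1802.04696.

[5] N. K. Panigrahy, P. Nain, G. Neglia, and D. Towsley, "A new upper bound on cache hit probability for non-anticipative caching policies," arXiv:2106.06457.

[6] M. Carrasco, A. Ferragut, and F. Paganini, "Optimal local storage policy based on stochastic intensities and its large scale behavior," arXiv:2412.00279.

[7] G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," arXiv:1904.09849.

[8] S. Traverso et al., "Temporal locality in today's content caching: Why it matters and how to model it," *ACM SIGCOMM CCR*, 2013.

[9] S. Mannor, J. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *JMLR*, 2009.

[10] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," arXiv:1811.11881.

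[11] T. Kesselheim and S. Singla, "Online learning with vector costs and bandits with knapsacks," arXiv:2010.07346.

[12] M. Castiglioni, A. Celli, and C. Kroer, "Online learning with knapsacks: The best of both worlds," *ICML*, 2022.

[13] G. Fikioris and É. Tardos, "Approximately stationary bandits with knapsacks," arXiv:2302.14686.

[14] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "Optimally pacing budget spending and learning," arXiv:2610.11074.

[15] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv:2507.02496.

[16] G. Christodoulou, E. Koutsoupias, and A. Kovács, "Mechanism design for fractional scheduling on unrelated machines," *ACM Trans. Algorithms*, 2010.

[17] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *JCSS*, 1997.

[18] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," *ICML*, 2013.

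[19] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[20] D. Lee, G. Noarov, M. Pai, and A. Roth, "Online minimax multiobjective optimization: Multicalibeating and other applications," *NeurIPS*, 2022.

[21] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," *WINE*, 2008.

[22] R. El-Yaniv, A. Fiat, R. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, 2001.

[23] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *IEEE CDC*, 2010.

[24] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," *ICML*, 2019.

[25] A. Joshi and A. Sinha, "Universal caching," *IEEE ITW*, 2022.

[26] P. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Trans. Inf. Theory*, 1994.

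[27] G. Uziel and R. El-Yaniv, "Multi-objective non-parametric sequential prediction," *NeurIPS*, 2017.
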